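\documentclass[]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{fact}{Fact}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Rs}{\mathcal{R}_n^*}
\newcommand{\tO}{\tilde{\mathcal{O}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Choice of Norm in Isotropic Kernel Bandits:\\ An $n^{2/3}$ Barrier and Exact Regret Exponents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how the norm that defines an isotropic kernel $\varphi(\|x-y\|)$ limits the bandit optimization of RKHS functions on $[0,1]^d$, $d\ge2$. For the standard Euclidean kernels, Lee and Javidi showed that smooth profiles $\varphi$ give regret $\tO(\sqrt n)$, and that rough profiles give the rate predicted by H\"older smoothness. We show that both conclusions depend on the norm. First, if the norm is not Euclidean, then \emph{every} non-constant isotropic kernel has minimax regret $\Omega(n^{2/3})$. More precisely, over norms at Banach--Mazur distance $d^{\delta}>1$ from the Euclidean norm, the least possible regret exponent is exactly $\frac{2+2\delta}{3+2\delta}$. Second, we compute the regret exponent of the $\gamma$-exponential kernel, $\gamma<2$, and of its scale mixtures, for every norm that makes this kernel positive definite. The dimension $d$ is replaced by one plus a R\'enyi dimension of the measure representing the norm. For $\gamma\in[1,2)$, arbitrarily small perturbations of the Euclidean norm make this number take any value in $[1,d]$, although the H\"older smoothness of the RKHS does not change.
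\end{abstract}

\section{Introduction}
Consider a learner who wants to maximize an unknown function $f$ on $\X=[0,1]^d$. In round $t$ the learner picks a point $x_t$ and observes $f(x_t)+\eta_t$, where $\eta_t$ is noise. Performance over $n$ rounds is measured by the cumulative regret
\[\mathcal{R}_n=\sum_{t=1}^n\Big(\max_{x\in\X}f(x)-f(x_t)\Big).\]
A standard assumption is that $f$ has bounded norm in the reproducing kernel Hilbert space (RKHS) of an isotropic kernel $k(x,y)=\varphi(\|x-y\|)$.

Lee and Javidi \cite{lee} analyze six such kernel families from a global viewpoint, based on information gain, and from a local one, based on H\"older smoothness. They obtain regret $\tO(\sqrt n)$ for the smooth families. For the $\gamma$-exponential kernel they identify the spectrum with a stable law whose directions are uniformly distributed, and deduce that the H\"older rate $n^{\frac{\gamma+2d}{2\gamma+2d}}$ is optimal. They close by suggesting that isotropic kernel bandits may reduce to bandits over smoothness classes in general.

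Their calculations use the Euclidean norm. Other norms are also common in practice. The Laplacian kernel is often built from the $\ell_1$ distance, and the kernel of the EGO method \cite{jones}, with a common exponent $p$, is $\exp(-\|x-y\|_p^p)$ after rescaling the coordinates. Moreover, a stable law may have any distribution of directions, and changing this distribution changes the norm. In this work we ask how far the regret can be lowered by choosing the profile for a given norm, and by choosing the norm for a given profile.

Section~\ref{sec:prelim} fixes notation, Section~\ref{sec:related} reviews earlier work, and Section~\ref{sec:overview} summarizes our results. Section~\ref{sec:spectrum} derives two constraints on the spectrum of an isotropic kernel, and Section~\ref{sec:global} converts spectral information into regret. Section~\ref{sec:barrier} proves the lower bound for arbitrary profiles. Section~\ref{sec:exact} computes exact exponents and compares them with the local ones. Section~\ref{sec:discussion} discusses what remains open.

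\subsection{Preliminaries}\label{sec:prelim}
Our notation is listed here. The published results that the proofs rely on are stated in Appendix~\ref{app:facts}.
\begin{itemize}
\item The minimax regret is $\Rs=\inf\sup_{\|f\|_k\le B}\E\,\mathcal{R}_n$, where $\|\cdot\|_k$ is the RKHS norm and the infimum is over randomized algorithms. The \emph{regret exponent} is $\rho(k)=\limsup_n\log\Rs/\log n$.
\item The maximum information gain $\gamma_n$ is the largest value of $\frac12\log\det(I+K)$ over Gram matrices $K$ of $n$ points of $\X$.
\item We write $|\cdot|$ for the standard Euclidean norm, $\mathbb{S}$ for its unit sphere, and $\|\cdot\|$ for an arbitrary norm on $\R^d$. A norm is called \emph{Euclidean} if it comes from some inner product.
\item For $p\in(0,2]$, the norm \emph{embeds in $L_p$} if there is a finite symmetric measure $\mu$ on $\mathbb{S}$ with
\begin{equation}\label{eq:levy}
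\|x\|^p=\int|\ip{x}{\theta}|^p\,\mu(d\theta)\qquad\text{for all }x\in\R^d.
\end{equation}
A norm embeds in $L_2$ if and only if it is Euclidean.
\item A continuous stationary kernel on $\R^d$ with $k(x,x)=1$ has the Bochner representation $k(x,y)=\E\,e^{i\ip{\omega}{x-y}}$. The law $P$ of $\omega$ is its \emph{spectrum}. The sets $Q_m=m+[0,1)^d$, $m\in\mathbb{Z}^d$, are called \emph{cells}, and the \emph{cell count} is
\[F(n)=\sum_{m}\min\{1,nP(Q_m)\}.\]
\item We put $\kappa(\gamma,s)=\frac{\gamma+2s}{2\gamma+2s}$ and $\kappa(\infty,s)=\frac12$. Thus $\kappa(\gamma,d)$ is the minimax exponent of a H\"older ball of order $\gamma/2$ in dimension $d$ \cite{liu,singh}.
\item $\tO(\cdot)$ suppresses powers of $\log n$. The positive constants $c,C$ may change from line to line and never depend on $n$.
\end{itemize}

\subsection{Bandit Optimization and Norm-Dependent Kernels}\label{sec:related}
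Regret bounds in terms of $\gamma_n$ began with \cite{srinivas}, and the rate $\tO(\sqrt{n\gamma_n})$ was reached in \cite{valko,li}. Lower bounds for the Mat\'ern and square-exponential kernels were proved in \cite{scarlett}, and the latter was sharpened on the sphere in \cite{iwazaki}. The Besov lower bounds of \cite{singh} were applied to further kernels in \cite{lee}.

The strongest general result we know is due to Ma and Scarlett \cite{ma}, who prove $\Rs=\Omega(\sqrt{n\gamma_n/\log n})$ for every non-constant continuous kernel. Together with the sharp estimates of $\gamma_n$ in \cite{janz}, their work determines the regret of the families in \cite{lee} up to a factor $\sqrt{\log n}$. For any other kernel one must still estimate $\gamma_n$, and without such an estimate the bound is $\Omega(\sqrt n)$. Our Proposition~\ref{prop:regret} is a Fourier version of their reduction, and we do not claim its idea as new. Our contribution is to carry out the spectral estimate when the profile is unspecified, and when the spectrum concentrates on an irregular set of directions. The dimension-free exponent of the product kernel $\exp(-\|x-y\|_p^p)$ is the familiar behavior of tensor-product spaces. We use it to show that our lower bound is sharp.

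The question of which functions $\varphi(\|x\|)$ are positive definite goes back to Schoenberg \cite{schoenberg}, and is surveyed in \cite{misiewicz,koldobsky}. No description is known for a general norm. Some norms admit only constants, while every norm on the plane admits $e^{-\|x\|}$. It is classical in this literature that a finite nonzero $p$th moment of $\omega$ forces an embedding in $L_p$ \cite{eaton,misiewicz}. Proposition~\ref{prop:tail} is a truncated form of that argument. Proposition~\ref{prop:spread} averages over the unit sphere of the norm, as Schoenberg did in the Euclidean case.

Watanabe \cite{watanabe} showed that the pointwise decay of a stable density depends on the local dimensions of $\mu$. The case of uniform $\mu$ is the one used in \cite{lee}. We find that regret depends instead on the $L^q$-spectrum of $\mu$, through an equation similar to the one that determines quantization dimensions \cite{knz}.

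\subsection{Overview of Results}\label{sec:overview}
\begin{table}[ht]
\centering\small
\caption{Regret exponents on $[0,1]^d$, for $d\ge2$ and $0<\gamma<2$.}\label{tab:main}
\begin{tabular}{lccl}
\toprule
Kernel & H\"older bound & $\rho(k)$ & Source\\
\midrule
Best profile, Euclidean norm & & $1/2$ & known\\
Best profile, $\ell_p$ norm, $1\le p<2$ & & $\frac{p+2}{2p+2}$ & Thm.~\ref{thm:barrier}\\[2pt]
Best norm at distance $d^\delta>1$, best profile & & $\frac{2+2\delta}{3+2\delta}$ & Cor.~\ref{cor:bm}\\
\midrule
$e^{-|x|^\gamma}$ & $\kappa(\gamma,d)$ & $\kappa(\gamma,d)$ & \cite{lee}\\
$e^{-\|x\|^\gamma}$, norm embeds in $L_p$ with $p>\gamma$ & $\kappa(\gamma,d)$ & $\kappa(\gamma,d)$ & Cor.~\ref{cor:range}\\
$e^{-\|x\|^\gamma}$, norm embeds in $L_\gamma$ & $\kappa(\gamma,d)$ & $\kappa(\gamma,d_*)$ & Thm.~\ref{thm:exact}\\
\bottomrule
\end{tabular}
\end{table}

We work under the following conditions unless stated otherwise.
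\begin{assumption}\label{as:main}
The dimension is $d\ge2$, and:
\begin{itemize}
\item $k(x,y)=\varphi(\|x-y\|)$ is positive semidefinite on $\R^d$, where $\varphi$ is continuous and non-constant and $\varphi(0)=1$.
\item $\|f\|_k\le B$, where $k$ and $B>0$ are known.
\item The noise is i.i.d.\ $\mathcal{N}(0,\sigma^2)$ with $\sigma>0$.
\end{itemize}
\end{assumption}
The profile need not be smooth or monotone, and the spectrum need not have a density. Our contributions, summarized in Table~\ref{tab:main}, are as follows.
\begin{itemize}
\item If the norm does not embed in $L_p$, then $\Rs=\Omega(n^{\frac{p+2}{2p+2}})$ for every profile (Theorem~\ref{thm:barrier}). Hence regret $o(n^{2/3})$ is possible only for Euclidean norms. The resulting exponent is sharp at every positive distance from the Euclidean norm (Corollary~\ref{cor:bm}).
\item We find $\rho(k)$ for the $\gamma$-exponential kernel and its scale mixtures under every admissible norm, in terms of a dimension $d_*\in[1,d]$ (Theorem~\ref{thm:exact}).
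\item For $\gamma\in[1,2)$, every value of $d_*$ occurs on a dense set of admissible norms. For a typical admissible norm, the regret oscillates between the one-dimensional and $d$-dimensional rates (Corollary~\ref{cor:range}).
\end{itemize}

\section{Main Results}

\subsection{Kernel Spectrum Analysis}\label{sec:spectrum}
The variable $\ip{\omega}{x}$ has characteristic function $t\mapsto\varphi(|t|\,\|x\|)$. Therefore
\begin{equation}\label{eq:iso}
\text{the law of }\ip{\omega}{x}\text{ depends on }x\text{ only through }\|x\|.
\end{equation}
This property has two consequences. The first is that a non-Euclidean norm forces mass into the high frequencies.

\begin{proposition}[Heavy spectral tails]\label{prop:tail}
Let $p\in(0,2]$ and suppose that the norm does not embed in $L_p$. There is $c>0$, depending only on the norm and on $p$, such that for all $R>0$,
\[\Pr(|\omega|>R)\ge c\,\E\big[\min\{|\omega|/R,1\}^p\big].\]
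\end{proposition}

The second is that high-frequency mass cannot be confined to a few cells.

\begin{proposition}[Spreading of the spectrum]\label{prop:spread}
There is $c>0$, depending only on the norm, such that for all $R>0$ and $n\ge1$,
\[F(n)\ge c\min\{R,\;n\Pr(|\omega|>R)\}.\]
\end{proposition}
Both propositions are proved in Appendix~\ref{app:spectrum}.

\subsection{Global Structure via Cell Counts}\label{sec:global}
The next result, proved in Appendix~\ref{app:regret}, does not use isotropy.

\begin{proposition}[Regret in terms of the cell count]\label{prop:regret}
Let $k$ be a continuous stationary kernel on $\R^d$ with $k(x,x)=1$. There are $F_0=F_0(d)$ and $c=c(d,B,\sigma)>0$ such that
\[\Rs\ge c\sqrt{nF(n)}\qquad\text{whenever }F(n)\ge F_0.\]
Moreover, $\gamma_n=\mathcal{O}(F(n)\log^{d+1}n)$. If $1-k(x,y)\le C|x-y|^\eta$ for some $\eta\in(0,2]$, then $\Rs=\tO(\sqrt{nF(n)})$.
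\end{proposition}

\begin{remark}
Roughness alone does not force large regret. For $\gamma\in(0,2)$, the kernel $c\sum_{i=1}^d\sum_{j\ge0}2^{-\gamma j}\cos(2^j(x_i-y_i))$, normalized to have $k(x,x)=1$, satisfies $1-k(x,y)\asymp|x-y|^\gamma$ near the diagonal. Yet it has $F(n)=\mathcal{O}(\log n)$ and so regret $\tO(\sqrt n)$. Proposition~\ref{prop:spread} is what excludes this behavior for isotropic kernels.
\end{remark}

\subsection{Regret Lower Bounds for Arbitrary Profiles}\label{sec:barrier}
Combining the three propositions gives our first main result.

\begin{theorem}[Lower bound for non-Euclidean norms]\label{thm:barrier}
Suppose Assumption~\ref{as:main} holds.
\begin{enumerate}[label=(\roman*)]
\item If $p\in(0,2]$ and the norm does not embed in $L_p$, then $\Rs=\Omega(n^{\frac{p+2}{2p+2}})$. In particular, $\Rs=\Omega(n^{2/3})$ for every non-Euclidean norm.
\item If the norm is not Euclidean and $1-\varphi(r)\ge cr^p$ for some $p>0$ and all small $r$, then again $\Rs=\Omega(n^{\frac{p+2}{2p+2}})$.
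\item For the $\ell_p$ norm with $1\le p<2$, every profile has $\Rs=\Omega(n^{\frac{p+2}{2p+2}})$, and the profile $e^{-r^p}$ has $\Rs=\tO(n^{\frac{p+2}{2p+2}})$.
\end{enumerate}
\end{theorem}
\begin{proof}
For (i) and (ii) it is enough to show that
\begin{equation}\label{eq:tail}
\Pr(|\omega|>R)\ge cR^{-p}\qquad\text{for all large }R.
\end{equation}
Indeed, Proposition~\ref{prop:spread} with $R=n^{1/(1+p)}$ then gives $F(n)\ge cn^{1/(1+p)}$ for all large $n$, and Proposition~\ref{prop:regret} gives the regret bound.

(i) For $R\ge1$, Proposition~\ref{prop:tail} gives $\Pr(|\omega|>R)\ge cR^{-p}\,\E[\min\{|\omega|,1\}^p]$. The expectation is positive because $k$ is not constant.

(ii) Since $1-\cos y\le2\min\{|y|,1\}^2$, Proposition~\ref{prop:tail} with exponent $2$ gives
\[1-\varphi(1/R)=\E\Big[1-\cos\frac{\omega_1}{R\|e_1\|}\Big]\le C\,\E\big[\min\{|\omega|/R,1\}^2\big]\le C\Pr(|\omega|>R).\]
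This implies \eqref{eq:tail}.

(iii) Put $\psi(u)=\varphi(u^{1/p})$. For $u,v\ge0$, both vectors $u^{1/p}e_1\pm v^{1/p}e_2$ have norm $(u+v)^{1/p}$. Averaging the Bochner representation over the sign yields
\[\psi(u+v)=\E\big[\cos(u^{1/p}\omega_1)\cos(v^{1/p}\omega_2)\big].\]
Hence $|\psi(u)-\psi(u+v)|\le1-\psi(v)$, and $1-\psi(jv)\le j(1-\psi(v))$ for all integers $j\ge1$. As $\psi$ is continuous and non-constant, $\psi\le1-c$ on some interval $[u_0,u_0+v_0]$ with $u_0,v_0>0$. For $0<v\le v_0$ we take $j=\lceil u_0/v\rceil$ and obtain $1-\psi(v)\ge cv/(u_0+v_0)$. Thus (ii) applies.

For $\varphi(r)=e^{-r^p}$ the coordinates of $\omega$ are independent and $p$-stable, so Fact~\ref{fact:stable} gives $P(Q_m)\le C\prod_i(1+|m_i|)^{-1-p}$. Take $q=\frac1{1+p}+\frac1{\log n}$, which is at most $1$ for large $n$. Then
\[F(n)\le n^q\sum_mP(Q_m)^q\le Cn^{1/(1+p)}\log^dn,\]
and Proposition~\ref{prop:regret} gives the upper bound.
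\end{proof}

The Banach--Mazur distance of a norm from the Euclidean norm is the least $\Delta$ such that $|Ax|\le\|x\|\le\Delta|Ax|$ for some matrix $A$ and all $x$. It lies in $[1,\sqrt d]$.

\begin{corollary}[The least exponent at a given distance]\label{cor:bm}
Let $\delta\in(0,\frac12]$. Over all norms with $\Delta=d^\delta$ and all profiles satisfying Assumption~\ref{as:main},
\[\min\rho(k)=\frac{2+2\delta}{3+2\delta}.\]
\end{corollary}
\begin{proof}
Define $p_0\in[1,2)$ by $1/p_0=\frac12+\delta$, so that the claimed value is $\kappa(p_0,1)$. By Fact~\ref{fact:bm}, a norm with $\Delta=d^\delta$ embeds in no $L_p$ with $p_0<p\le2$. Letting $p\downarrow p_0$ in Theorem~\ref{thm:barrier}(i) gives $\rho(k)\ge\kappa(p_0,1)$. The $\ell_{p_0}$ norm has $\Delta=d^\delta$ and attains this value by Theorem~\ref{thm:barrier}(iii).
\end{proof}
At $\delta=0$ the square-exponential kernel has exponent $\frac12$. The best exponent therefore jumps from $\frac12$ to above $\frac23$ as soon as the norm ceases to be Euclidean.

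\subsection{Exact Exponents for Exponential Kernels and Their Mixtures}\label{sec:exact}
Fix $\gamma\in(0,2)$. The function $e^{-\|x\|^\gamma}$ is positive definite exactly when the norm embeds in $L_\gamma$ (Fact~\ref{fact:stable}). We call such a norm \emph{admissible}, and let $\mu$ be its measure in \eqref{eq:levy} with $p=\gamma$. We treat the mixtures
\begin{equation}\label{eq:mix}
k(x,y)=\E\exp(-T\|x-y\|^\gamma),\qquad a=\sup\{b>0:\E\,T^b<\infty\}\in(0,\infty],
\end{equation}
where $T\ge0$ has a finite moment of some positive order and is not almost surely zero. A constant $T$ gives the $\gamma$-exponential kernel. A Gamma variable gives the rational-quadratic analogue $(1+\|x-y\|^\gamma)^{-b}$. Both have $a=\infty$.

\subsubsection{Cell Count Analysis}
Let $\mathcal{D}_j$ be the family of dyadic cubes $2^{-j}Q_m$. The $L^q$-spectrum of $\mu$ is
\[\beta(q)=\limsup_{j\to\infty}\frac1j\log_2\sum_{A\in\mathcal{D}_j}\mu(A)^q,\qquad 0<q\le1.\]
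This function is non-increasing and convex. The sphere meets $\mathcal{O}(2^{j(d-1)})$ cubes of $\mathcal{D}_j$, so subadditivity and H\"older's inequality give $0\le\beta(q)\le(d-1)(1-q)$. In particular $\beta$ is continuous on $(0,1)$, and the equation
\begin{equation}\label{eq:root}
\beta(q)=(1+\gamma)q-1
\end{equation}
has a unique root $q_*$, which lies in $[\frac1{1+\gamma},\frac d{d+\gamma}]$. We define
\[d_*=\frac{\gamma q_*}{1-q_*}=1+\frac{\beta(q_*)}{1-q_*}\in[1,d].\]
Thus $d_*-1$ is the upper R\'enyi dimension of $\mu$ of order $q_*=d_*/(d_*+\gamma)$.

\begin{proposition}[Cell counts of stable mixtures]\label{prop:count}
The kernel \eqref{eq:mix} satisfies
\[\limsup_{n\to\infty}\frac{\log F(n)}{\log n}=\max\Big\{q_*,\ \frac{d}{d+\gamma a}\Big\}.\]
Suppose further that $s\in[1,d]$ and that $\mu$ dominates a nonzero measure $\mu_1$ with $\mu_1(A)\le C2^{-j(s-1)}$ for all $j\ge0$ and $A\in\mathcal{D}_j$. Then $F(n)=\Omega(n^{s/(s+\gamma)})$. This condition always holds with $s=1$.
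\end{proposition}
The full proof is in Appendix~\ref{app:count}.

\textit{Proof Outline:} The spectrum has no closed form, but it is built by convolution from an explicit L\'evy measure. At radius $2^j$, that measure gives mass about $2^{-j(1+\gamma)}\mu(A)$ to each of about $2^j$ cells in the direction $A\in\mathcal{D}_j$. The $q$th powers of these masses become summable at $q=q_*$. Since $\ell^q$ is a convolution algebra for $q\le1$, the convolutions do not move this threshold. The second term in the maximum comes from large values of $T$.

\subsubsection{Regret Analysis}
\begin{theorem}[Exact regret exponent]\label{thm:exact}
For every $\gamma\in(0,2)$, every admissible norm and every kernel of the form \eqref{eq:mix},
\[\rho(k)=\max\{\kappa(\gamma,d_*),\ \kappa(\gamma a,d)\}.\]
In particular, $k(x,y)=e^{-\|x-y\|^\gamma}$ has $\rho(k)=\dfrac{\gamma+2d_*}{2\gamma+2d_*}$.
\end{theorem}
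\begin{proof}
For $0<b<\min\{a,1\}$ we have $1-k(x,y)\le\E[T^b]\,\|x-y\|^{\gamma b}$. Also $F(n)\to\infty$ by Proposition~\ref{prop:count} with $s=1$. Both bounds of Proposition~\ref{prop:regret} therefore apply, and
\begin{equation}\label{eq:transfer}
\frac{\log\Rs}{\log n}=\frac12+\frac{\log F(n)}{2\log n}+o(1).
\end{equation}
Now use Proposition~\ref{prop:count} and the identity $\kappa(\gamma,s)=\frac12\big(1+\frac{s}{s+\gamma}\big)$.
\end{proof}

\begin{remark}
For $1\le p<2$, the profiles that are positive definite for the $\ell_p$ norm in all dimensions are exactly the functions $\E\,e^{-Tr^p}$ \cite{bdk}. Here $\mu$ has finite support, so $d_*=1$. For example, substituting $\|x-y\|_p^p$ for $|x-y|^2$ in the Mat\'ern-$\nu$ kernel gives an inverse-Gamma $T$ with $a=\nu$. The exponent is $\kappa(p,\max\{1,d/\nu\})$, and it stops improving at $\nu=d$.
\end{remark}

\begin{remark}
The order of the R\'enyi dimension matters. Let $d=2$, $\gamma=1$ and $\|x\|=\E|Ux_1+x_2|$, where $U\in[0,1]$ has i.i.d.\ Bernoulli$(b)$ binary digits. Then $\beta(q)=\log_2(b^q+(1-b)^q)$, and \eqref{eq:root} reads $b^q+(1-b)^q=2^{2q-1}$. For $b=0.1$ this gives $d_*-1\approx0.62$. The Hausdorff dimension of $\mu$ is about $0.47$, and its support has dimension $1$.
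\end{remark}

\subsubsection{Comparison with Local Structure}
For the $\gamma$-exponential kernel under any admissible norm,
\[\sup_{\|f\|_k\le1}|f(x)-f(y)|=\sqrt{2-2k(x,y)}\asymp|x-y|^{\gamma/2}\qquad(x,y\in\X).\]
The H\"older order of the RKHS is thus exactly $\gamma/2$, and the reduction to a H\"older ball always gives the exponent $\kappa(\gamma,d)$. The following corollary, proved in Appendix~\ref{app:range}, shows how far this can be improved.

\begin{corollary}[Global versus local exponents]\label{cor:range}
Let $k(x,y)=e^{-\|x-y\|^\gamma}$. Equip the admissible norms with the metric $\max_{x\ne0}|\log(\|x\|/\|x\|')|$.
\begin{enumerate}[label=(\roman*)]
\item If the norm embeds in $L_p$ for some $p\in(\gamma,2]$, then $\Rs=\Theta(n^{\kappa(\gamma,d)})$.
\item Let $\gamma\in[1,2)$. For every real $s\in[1,d]$, the norms with $\Rs=n^{\kappa(\gamma,s)+o(1)}$ are dense among the admissible norms.
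\item Let $\gamma\in[1,2)$. On a dense $G_\delta$ set of admissible norms,
\[\liminf_{n\to\infty}\frac{\log\Rs}{\log n}=\kappa(\gamma,1),\qquad\limsup_{n\to\infty}\frac{\log\Rs}{\log n}=\kappa(\gamma,d).\]
\end{enumerate}
\end{corollary}
When $d=2$ and $\gamma=1$, every norm is admissible \cite{koldobsky}. The kernel $e^{-\|x-y\|}$ then has exponent $\frac34$ if the unit ball is a polygon, and $\frac56$ for the $\ell_p$ norms with $1<p\le2$. For a typical norm, $\log\Rs/\log n$ oscillates between these two values forever.

\section{Discussion}\label{sec:discussion}
We have determined how far two conclusions of \cite{lee} extend beyond the Euclidean norm. The $\tO(\sqrt n)$ rates do not extend at all, since no choice of profile brings the exponent down to $\frac23$. The H\"older rate for the $\gamma$-exponential kernel remains exact as long as $\gamma$ is below the largest exponent that the norm admits. At that largest exponent it can overstate the dimension by any amount up to $d-1$. A lossless reduction from isotropic kernel bandits to H\"older bandits is therefore impossible for general norms.

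Our results identify the easiest profile whenever $\mu$ has finite support. In that case $d_*=1$, so by Corollary~\ref{cor:range}(i) the norm embeds in no $L_p$ with $p>\gamma$. Theorem~\ref{thm:barrier}(i) then shows that no profile has a smaller exponent than $e^{-r^\gamma}$. We do not know whether the exponential profile with the largest admissible $\gamma$ is the easiest one for the other non-Euclidean norms. We have also not determined the factors of order $n^{o(1)}$ in Theorem~\ref{thm:exact}.

\appendix

\section{Preliminaries}\label{app:facts}
\begin{fact}[Regret upper bounds \cite{valko,li,moss}]\label{fact:upper}
Suppose $k(x,x)=1$ and $1-k(x,y)\le C|x-y|^\eta$ on $\X$, where $\eta\in(0,2]$. Then $\Rs=\tO(\sqrt{n\gamma_n})$ and $\Rs=\mathcal{O}(n^{\kappa(\eta,d)})$.
\end{fact}
Both bounds follow by discretization, since $|f(x)-f(y)|\le B\sqrt{2C}|x-y|^{\eta/2}$. On $M$ actions, regret $\sqrt{n\gamma_n}$ times a power of $\log(nM)$ is achievable \cite{valko,li}, and we use a grid of mesh $n^{-2/\eta}$. The MOSS algorithm \cite{moss} has regret $\mathcal{O}(\sqrt{nM}+M)$, and we use a grid of mesh $n^{-1/(\eta+d)}$.

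\begin{fact}[Stable laws \cite{koldobsky,sato,watanabe}]\label{fact:stable}
For $\gamma\in(0,2]$, the function $e^{-\|x\|^\gamma}$ is positive definite if and only if the norm embeds in $L_\gamma$. For $\gamma<2$ the symmetric measure $\mu$ is unique, and
\[\|x\|^\gamma=\int(1-\cos\ip{\omega}{x})\,\Pi(d\omega),\]
where the L\'evy measure $\Pi$ equals $c_\gamma r^{-1-\gamma}dr\,\mu(d\theta)$ in polar coordinates $\omega=r\theta$. The law on $\R$ with characteristic function $e^{-|t|^\gamma}$ has density at most $C(1+|y|)^{-1-\gamma}$.
\end{fact}

\begin{fact}[Banach--Mazur distances \cite{lewis,tj}]\label{fact:bm}
Every norm on $\R^d$ has $\Delta\le\sqrt d$. For $1\le p\le2$, a norm on $\R^d$ that embeds in $L_p$ has $\Delta\le d^{1/p-1/2}$, with equality for the $\ell_p$ norm.
\end{fact}

\section{Spectral Constraints}\label{app:spectrum}
\subsection{Proof of Proposition~\ref{prop:tail}}
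We prove the inequality for all random vectors satisfying \eqref{eq:iso}. This class is closed under scaling, so we may take $R=1$. If no constant works, the class contains vectors $\omega^{(j)}$ for which
\[\tau_j=\Pr(|\omega^{(j)}|>1),\qquad M_j=\E\big[|\omega^{(j)}|^p;\ |\omega^{(j)}|\le1\big]\]
satisfy $M_j>0$ and $\tau_j/M_j\to0$. Define probability measures on $\mathbb{S}$ by
\[\mu_j(A)=M_j^{-1}\,\E\big[|\omega^{(j)}|^p;\ 0<|\omega^{(j)}|\le1,\ \omega^{(j)}/|\omega^{(j)}|\in A\big].\]
Along a subsequence they converge weakly to a probability measure $\mu_\infty$.

Choose $r>0$ such that $\|x\|=r$ implies $|x|\le1$. For every such $x$,
\[0\le\frac{\E\min\{|\ip{\omega^{(j)}}{x}|^p,1\}}{M_j}-\int|\ip{\theta}{x}|^p\,\mu_j(d\theta)\le\frac{\tau_j}{M_j}.\]
By \eqref{eq:iso}, the expectation is the same for all these $x$. Passing to the limit, we find that $\int|\ip{\theta}{x}|^p\mu_\infty(d\theta)$ is constant on $\{\|x\|=r\}$. The constant is positive, because $\sum_i|\theta_i|^p\ge1$ on $\mathbb{S}$. By homogeneity, a multiple of the symmetrization of $\mu_\infty$ satisfies \eqref{eq:levy}. This contradicts the hypothesis. \qed

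\subsection{Proof of Proposition~\ref{prop:spread}}
Let $\tau=\Pr(|\omega|>R)$, which we may assume is positive. For each $i\in\{1,\dots,d\}$ pick an index $i'\ne i$. This is where $d\ge2$ is needed. For $u\in[0,1]$ put
\[v_i(u)=e_i\cos\pi u+e_{i'}\sin\pi u,\qquad \xi_i(u)=\|e_1\|\,\frac{v_i(u)}{\|v_i(u)\|}.\]
These paths have a common Euclidean Lipschitz constant $L$ that depends only on the norm. Let $X=\xi_I(U)$, where $I$ and $U$ are uniform and $I,U,\omega$ are independent. Since $\|X\|=\|e_1\|$, property \eqref{eq:iso} shows that $\ip{\omega}{X}$ has the law of $\omega_1$.

Condition on a value $\omega\neq0$ and choose $i$ with $|\omega_i|\ge|\omega|/\sqrt d$. The map $u\mapsto\ip{\omega}{\xi_i(u)}$ is $L|\omega|$-Lipschitz, and its endpoint values are $\pm\omega_i\|e_1\|/\|e_i\|$. Its range therefore contains
\[J_\omega=[-b|\omega|,b|\omega|],\qquad b=\min_i\frac{\|e_1\|}{\sqrt d\,\|e_i\|}.\]
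A Lipschitz map expands Lebesgue measure by at most its Lipschitz constant. So a Borel subset of $J_\omega$ of measure $\ell$ has a preimage of measure at least $\ell/(L|\omega|)$. Averaging over $I$ and over $\{|\omega|>R\}$, we see that the law of $\omega_1$ dominates the measure with density
\[g(y)=\E\Big[\frac{\mathbf{1}\{y\in J_\omega\}}{dL|\omega|};\ |\omega|>R\Big].\]
This density has integral $2b\tau/(dL)$ and is bounded by $\tau/(dLR)$.

For $l\in\mathbb{Z}$ let $w_l=\int_l^{l+1}g$. Then $w_l\le\tau/(dLR)$ and $w_l\le\sum_{m:m_1=l}P(Q_m)$. The function $w\mapsto\min\{1,nw\}$ is non-decreasing and subadditive, so
\[F(n)\ge\sum_l\min\{1,nw_l\}\ge\min\Big\{\frac{dLR}{\tau},n\Big\}\sum_lw_l=2b\min\Big\{R,\frac{n\tau}{dL}\Big\}.\]
This is the claimed bound. \qed

\section{Cell Counts and Regret}\label{app:regret}
\subsection{Proof of Proposition~\ref{prop:regret}}
\textbf{Lower bound.} We follow the change-of-measure scheme of \cite{ma}, with hard functions obtained by capping the spectrum. Write $F=F(n)$. Let $h=\min\{1,1/(nP(Q_m))\}$ on $Q_m$, and let $P'=hP$. Then $P'$ has total mass $F/n$ and gives each cell mass at most $1/n$. Put
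\[g(x)=\int\cos\ip{\omega}{x}\,P'(d\omega),\qquad\text{so that}\quad|g|\le g(0)=F/n.\]
The map $\Phi(x)=(\cos\ip{\cdot}{x},\sin\ip{\cdot}{x})\in L^2(P;\R^2)$ is a feature map for $k$, and $g(x-z)=\ip{\Phi(x)}{h\Phi(z)}$. Hence
\[\|g(\cdot-z)\|_k^2\le\int h^2\,dP\le F/n.\]
Next, $g$ is the real part of the Fourier transform of $P'$. Inserting a Gaussian weight gives
\[\int_{[-1,1]^d}g^2\le(2\pi e)^{d/2}\iint e^{-|\omega-\omega'|^2/2}\,P'(d\omega')P'(d\omega)\le\frac{A_dF}{n^2}\]
for a constant $A_d$. The last step bounds the inner integral cell by cell by $C/n$.

Let $b=\min\{B,\sigma/(2\sqrt{A_d})\}$ and $f_z=b\sqrt{n/F}\,g(\cdot-z)$ for $z\in\X$. Then $\|f_z\|_k\le B$, and the maximum of $f_z$ is $f_z(z)=\varepsilon:=b\sqrt{F/n}$. If $Z$ is uniform on $\X$, then
\begin{equation}\label{eq:energy}
\E f_Z(x)^2\le b^2A_d/n\qquad\text{for every }x\in\X.
\end{equation}

Fix an algorithm. Let $\mathbb{P}_0$ and $\mathbb{P}_1$ be the joint laws of $Z$ and the history when the objective is $0$ and $f_Z$, respectively. Under $\mathbb{P}_0$ the queries are independent of $Z$. The chain rule and \eqref{eq:energy} give
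\[\mathrm{KL}(\mathbb{P}_0\|\mathbb{P}_1)=\frac1{2\sigma^2}\sum_{t=1}^n\E_0f_Z(x_t)^2\le\frac18.\]
By Pinsker's inequality, the total variation distance is at most $\frac14$.

Let $N$ count the rounds with $f_Z(x_t)>\varepsilon/2$. By \eqref{eq:energy} and Markov's inequality, $\E_0N\le4A_dn/F$. If $F\ge F_0:=32A_d$, then $\mathbb{P}_0(N>n/2)\le\frac14$, and so $\mathbb{P}_1(N\le n/2)\ge\frac12$. On the event $N\le n/2$ the regret is at least $n\varepsilon/4$. Therefore $\Rs\ge n\varepsilon/8=\frac b8\sqrt{nF}$.

\textbf{Upper bound.} For $x_1,\dots,x_n\in\X$, the Gram matrix is $K=\int v_\omega v_\omega^*\,P(d\omega)$, where $v_\omega=(e^{i\ip{\omega}{x_t}})_{t\le n}$. Write $\omega=m+u$ with $u\in[0,1)^d$. Expanding over multi-indices $\alpha$ gives
\[v_\omega=\sum_\alpha\frac{(iu)^\alpha}{\alpha!}v_{m,\alpha},\qquad v_{m,\alpha}=\big(e^{i\ip{m}{x_t}}x_t^\alpha\big)_{t\le n},\qquad|v_{m,\alpha}|^2\le n.\]
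Since $\sum_\alpha1/\alpha!=e^d$, the Cauchy--Schwarz inequality yields
\[K\preceq e^d\sum_{m,\alpha}\frac{P(Q_m)}{\alpha!}\,v_{m,\alpha}v_{m,\alpha}^*.\]
Adding $vv^*$ to a matrix that is $\succeq I$ multiplies its determinant by at most $1+|v|^2$. Consequently,
\[2\gamma_n\le\sum_mG(nP(Q_m)),\qquad G(y)=\sum_\alpha\log(1+e^dy/\alpha!).\]

We have $G(y)\le e^{2d}y$ for all $y\ge0$. To bound $G(n)$, let $J=\log_2((2e)^dn)$ and write $|\alpha|=\sum_i\alpha_i$. As $\alpha!\ge2^{|\alpha|-d}$, the term indexed by $\alpha$ is at most $\log(1+2^{J-|\alpha|})$. The terms with $|\alpha|\le J$ sum to $\mathcal{O}(J^{d+1})$, and the others sum to $\mathcal{O}(J^{d-1})$. Since $G$ is increasing, $G(y)\le C\min\{1,y\}\log^{d+1}n$ for $0\le y\le n$ and $n\ge2$. This proves the bound on $\gamma_n$, and Fact~\ref{fact:upper} gives the regret bound. \qed

\section{Stable Spectra}
\subsection{Proof of Proposition~\ref{prop:count}}\label{app:count}
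For a finite nonzero measure $\nu$ on $\R^d$ and $q\in(0,1]$, put
\[S_q(\nu)=\sum_m\nu(Q_m)^q,\qquad F_\nu(n)=\sum_m\min\{1,n\nu(Q_m)\}.\]
Both are monotone and countably subadditive in $\nu$. The first lemma collects standard properties of these sums.

\begin{lemma}\label{lem:sums}
Let $\nu$ and $\nu'$ be finite nonzero measures.
\begin{enumerate}[label=(\alph*)]
\item $S_q(\nu*\nu')\le2^dS_q(\nu)S_q(\nu')$.
\item Dilating $\nu$ by a factor $L\ge1$ multiplies $S_q$ by at most $(3L)^{d(1-q)}$.
\item $F_{\nu*\nu'}(n)\ge cF_{\nu'}(n)$ for all $n$, where $c>0$ depends only on $\nu$.
\item $\limsup_n\log F_\nu(n)/\log n=q(\nu):=\inf\{q\in(0,1]:S_q(\nu)<\infty\}$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) The convolution of $\nu|_{Q_m}$ and $\nu'|_{Q_{m'}}$ has mass $\nu(Q_m)\nu'(Q_{m'})$ and lives on $2^d$ cells. Sum over $m$ and $m'$.

(b) The set $LQ_m$ meets at most $(3L)^d$ cells. Apply H\"older's inequality to the image of each $\nu|_{Q_m}$ and sum.

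(c) Choose an integer $M$ with $b=\nu([-M,M]^d)>0$. The block $m+[-M,M+1)^d$ consists of $(2M+1)^d$ cells, and its mass under $\nu*\nu'$ is at least $b\nu'(Q_m)$. Summing over $m$ gives $(2M+1)^dF_{\nu*\nu'}(n)\ge\min\{b,1\}F_{\nu'}(n)$.

(d) We have $F_\nu(n)\le n^qS_q(\nu)$. Conversely, suppose $F_\nu(n)\le Cn^{q'}$ for all $n$. Then at most $C2^{iq'}$ cells have mass at least $2^{-i}$, so $S_q(\nu)<\infty$ for $q>q'$.
\end{proof}

Let $\Pi_1$ be the restriction of the L\'evy measure $\Pi$ to $\{|\omega|\ge1\}$. Its total mass $\lambda$ is finite.

\begin{lemma}\label{lem:polar}
Let $h:[0,\infty)\to[0,\infty)$ be non-decreasing and subadditive, with $h(0)=0$. Then, with constants depending only on $d$ and $\gamma$,
\[\sum_mh(\Pi_1(Q_m))\asymp\sum_{j\ge0}2^j\sum_{A\in\mathcal{D}_j}h\big(2^{-j(1+\gamma)}\mu(A)\big).\]
\end{lemma}
\begin{proof}
Partition $\{|\omega|\ge1\}$ into the pieces
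\[E_{l,A}=\{r\theta:\ l\le r<l+1,\ \theta\in A\cap\mathbb{S}\},\]
where $j\ge0$, $l$ is an integer in $[2^j,2^{j+1})$, and $A\in\mathcal{D}_j$. We have $\Pi_1(E_{l,A})\asymp2^{-j(1+\gamma)}\mu(A)$, and $h(by)\le\lceil b\rceil h(y)$ for $b>0$. So the right-hand side is comparable to $\sum_Eh(\Pi_1(E))$.

Each piece has diameter at most $1+2\sqrt d$, and thus meets boundedly many cells. Conversely, a cell meets pieces with at most $\sqrt d+2$ different values of $l$. For a fixed $l\in[2^j,2^{j+1})$, the points of the cell with radius in $[l,l+1)$ have directions within $2\sqrt d\,2^{-j}$ of each other. Hence each cell meets boundedly many pieces.

Now $h(\Pi_1(Q_m))$ is at most the sum of $h(\Pi_1(E))$ over the pieces that meet $Q_m$. The same holds with cells and pieces exchanged. Summing gives the two inequalities.
\end{proof}

Taking $h(y)=y^q$ shows that
\[S_q(\Pi_1)\asymp\sum_{j\ge0}2^{j(1-(1+\gamma)q)}\sum_{A\in\mathcal{D}_j}\mu(A)^q.\]
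By the root test, this series converges for $q>q_*$ and diverges for $q<q_*$. Thus $q(\Pi_1)=q_*$.

Let $P_t$ be the law with characteristic function $e^{-t\|x\|^\gamma}$. It is the dilation of $P_1$ by $t^{1/\gamma}$, and the spectrum of $k$ is $P=\E\,P_T$. Splitting $\Pi$ at radius $1$ gives
\begin{equation}\label{eq:poisson}
P_t=N_t*e^{-\lambda t}\sum_{j\ge0}\frac{t^j}{j!}\Pi_1^{*j},
\end{equation}
where $N_t$ is the law with characteristic function $\exp\big(-t\int_{|\omega|<1}(1-\cos\ip{\omega}{x})\,\Pi(d\omega)\big)$. This function is smooth in $x$, and its derivatives at $0$ are polynomials in $t$. So every even moment of $N_t$ is bounded uniformly over $t\in[0,2]$. By Lemma~\ref{lem:sums}(d), the first claim of the proposition is a formula for $q(P)$.

\textbf{Upper bound on $q(P)$.} Fix $q\le1$ with $q>\max\{q_*,d/(d+\gamma a)\}$. Let $\bar P$ be any mixture of the laws $P_t$ with $t\in[0,2]$, and let $\bar N$ be the same mixture of the laws $N_t$. By the moment bounds, $\bar N(Q_m)$ decays faster than any power of $|m|$, uniformly over mixtures. Hence $S_q(\bar N)\le C$. By \eqref{eq:poisson}, $\bar P\le\bar N*\sum_j2^j\Pi_1^{*j}/j!$. Lemma~\ref{lem:sums}(a) then gives
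\[S_q(\bar P)\le S_q(\bar N)\sum_{j\ge0}\frac{\big(2^{d+q}S_q(\Pi_1)\big)^j}{(j!)^q}\le C,\]
again uniformly over mixtures.

Let $I_0=[0,2)$ and $I_i=[2^i,2^{i+1})$ for $i\ge1$, and put $\pi_i=\Pr(T\in I_i)$. Conditionally on $T\in I_i$, the law of $\omega$ is the dilation by $2^{i/\gamma}$ of such a mixture $\bar P$. By Lemma~\ref{lem:sums}(b),
\[S_q(P)\le C\sum_{i\ge0}\pi_i^q\,2^{id(1-q)/\gamma}.\]
Our choice of $q$ allows us to pick $b$ with $d(1-q)/(\gamma q)<b<a$. Markov's inequality gives $\pi_i\le C2^{-ib}$, so the series converges.

\textbf{Lower bounds on $q(P)$.} Keeping only the term $j=1$ in \eqref{eq:poisson} gives $P\ge\nu*\Pi_1$, where $\nu=\E[Te^{-\lambda T}N_T]$ is finite and nonzero. By Lemma~\ref{lem:sums}(c),
\begin{equation}\label{eq:onejump}
F(n)\ge cF_{\Pi_1}(n)\qquad\text{for all }n.
\end{equation}
Hence $q(P)\ge q_*$.

Next, $e^{-\|x\|^\gamma}$ is positive and integrable, so $P_1$ has a continuous density that is positive at the origin. For $i\ge1$ and $t\in I_i$, the density of $P_t$ is therefore at least $c2^{-id/\gamma}$ on the ball of radius $c2^{i/\gamma}$. For large $i$ this ball contains $\Omega(2^{id/\gamma})$ cells, and so
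\[S_q(P)\ge c\,\pi_i^q\,2^{id(1-q)/\gamma}.\]
If $S_q(P)<\infty$, it follows that $\pi_i\le C2^{-id(1-q)/(\gamma q)}$. Then $a\ge d(1-q)/(\gamma q)$, which means $q\ge d/(d+\gamma a)$. This completes the formula for $q(P)$.

\textbf{The bound for all $n$.} Let $j$ be the least nonnegative integer with $2^{j(s+\gamma)}\ge n$. Then $n2^{-j(1+\gamma)}\mu_1(A)\le C$ for all $A\in\mathcal{D}_j$. By \eqref{eq:onejump} and Lemma~\ref{lem:polar} with $h(y)=\min\{1,ny\}$,
\[F(n)\ge c\,2^j\sum_{A\in\mathcal{D}_j}\min\{1,n2^{-j(1+\gamma)}\mu_1(A)\}\ge c\,n2^{-j\gamma}\mu_1(\mathbb{S})\ge c\,n^{s/(s+\gamma)}.\]
For $s=1$ we may take $\mu_1=\mu$. \qed

\subsection{Proof of Corollary~\ref{cor:range}}\label{app:range}
(i) Let $Z$ have characteristic function $e^{-\|x\|^p}$. Then $\ip{Z}{x}$ is distributed as $\|x\|Z_0$, where $Z_0$ is a one-dimensional $p$-stable variable, and $\E|Z_0|^\gamma<\infty$ by Fact~\ref{fact:stable}. So $\|x\|^\gamma=c\,\E|\ip{Z}{x}|^\gamma$. The norm is therefore admissible, with
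\[\mu(A)=c\,\E\big[|Z|^\gamma;\ Z/|Z|\in A\big].\]
The density of $Z$ is bounded below near the origin, so $\mu$ dominates a positive multiple of surface measure. Proposition~\ref{prop:count} with $s=d$ and Proposition~\ref{prop:regret} give the lower bound. The upper bound is the second bound in Fact~\ref{fact:upper}.

(ii) Let $\vartheta=(s-1)/(d-1)$. Let $U\in[0,1]^{d-1}$ have independent binary digits. In each coordinate, digit $i$ is a fair coin if $\lfloor\vartheta i\rfloor>\lfloor\vartheta(i-1)\rfloor$, and is $0$ otherwise. The first $j$ digits place $U$ in one of $2^{(d-1)\lfloor\vartheta j\rfloor}\asymp2^{j(s-1)}$ equally likely closed dyadic cubes of side $2^{-j}$. Let $\mu_1$ be the symmetrized law of $(U,1)/|(U,1)|$. The map $u\mapsto(u,1)/|(u,1)|$ is bi-Lipschitz on $[0,1]^{d-1}$. Hence $\mu_1$ charges $\mathcal{O}(2^{j(s-1)})$ cubes of $\mathcal{D}_j$, each with mass $\mathcal{O}(2^{-j(s-1)})$.

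Take any admissible norm. Approximate its measure by a finitely supported symmetric measure $\mu_0$, moving each unit of mass a small distance, and set $\mu=\mu_0+\epsilon\mu_1$ for a small $\epsilon>0$. Since $\gamma\ge1$, formula \eqref{eq:levy} with this $\mu$ defines a seminorm. By the uniform continuity of $|\ip{x}{\theta}|^\gamma$ on $\mathbb{S}\times\mathbb{S}$, it is an admissible norm as close to the given one as we wish.

The measure $\mu$ charges $\mathcal{O}(2^{j(s-1)})$ cubes of $\mathcal{D}_j$. H\"older's inequality gives $\beta(q)\le(s-1)(1-q)$, and so $q_*\le s/(s+\gamma)$. The two parts of Proposition~\ref{prop:count} now give $F(n)=n^{s/(s+\gamma)+o(1)}$. The claim follows from \eqref{eq:transfer}.

(iii) Pointwise limits preserve positive definiteness, so the admissible norms form a complete metric space.

For fixed $n$, the cell count $F(n)$ is continuous on this space. Indeed, if norms converge, then their spectra converge weakly. The limit has a density, so the mass of each cell converges. By Scheff\'e's lemma the vector of cell masses converges in $\ell^1$, and $F(n)$ is an $n$-Lipschitz function of this vector.

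For each $j\ge1$, the two sets of norms
\[\big\{F(n)<n^{\frac1{1+\gamma}+\frac1j}\text{ for some }n>j\big\},\qquad\big\{F(n)>n^{\frac d{d+\gamma}-\frac1j}\text{ for some }n>j\big\}\]
are therefore open. They are dense by the proof of (ii) with $s=1$ and $s=d$. By Baire's theorem, their intersection over all $j$ is a dense $G_\delta$ set. For every admissible norm, Proposition~\ref{prop:count} places all limit points of $\log F(n)/\log n$ in $[\frac1{1+\gamma},\frac d{d+\gamma}]$. On the intersection, both endpoints are limit points. Equation \eqref{eq:transfer} completes the proof. \qed

\end{document}
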